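# Rate-Optimal Signal Recovery in Polynomial Time for Individualized Multilayer Tensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodality imaging data often combine a background common to all subjects with a pattern that belongs to one subject only. Tang, Bi and Qu describe such data by an individualized multilayer tensor model, and state a recovery bound for the global minimizer of a nonconvex criterion. We construct a polynomial-time estimator and prove an oracle inequality that needs no identifiability, orthogonality, boundedness or signal-strength condition. For $N$ subjects, $M$ modalities, $R\le N$ population layers and $p\times p$ images, its squared error is of order $\sigma^2(N+MR)p$ when $R$ is bounded or $R^2\le\min(p,N/M)$. We prove that this rate is minimax, which also shows that the earlier bound cannot hold as stated. For images of any order, with $N\ge MR$ and moderate rank, the tensor PCA detection conjecture implies that no polynomial-time method improves our bound by a polynomial factor.

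## 1 Introduction

Biomedical imaging studies often record each subject under several modalities. Each modality has its own background, while the features of clinical interest may lie at different locations in different subjects. Tang, Bi and Qu (2019) model the background by $R$ rank-one layers per modality, and the individual features by one rank-one layer per subject.

Their Theorem 1 concerns recovery of the signal $\Theta$ from $|\mathcal I|=NM$ noisy images. For the global penalized least squares minimizer, with bounded data and bounded factors, it states that
$$
\mathbf P\big(|\mathcal I|^{-1/2}\|\hat\Theta-\Theta\|_F\ge u\big)\le7\exp(-c_1|\mathcal I|u^2),\qquad u\asymp\max(|\mathcal I|^{-1/2},\lambda^{1/2}),\tag{1}
$$
where $\lambda$ is the penalty level. As their Remark 1 notes, this minimizer may be out of computational reach. The bound also does not show the roles of the rank and the image size. In fact we shall see that it is too small, because every new subject brings new parameters.

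A valid bound for the global minimizer follows from covering numbers of polynomial images, such as those of Zhang and Kileel (2023). Computation is the harder issue. Efficient tensor denoising is well developed under exact or approximate low multilinear rank (Zhang and Xia, 2018; Lee and Wang, 2023), but $N$ individual layers generally destroy that structure. One can instead truncate each $p\times p$ image at rank $R+1$. This shares no information and gives a squared error of order $\sigma^2NMRp$.

Another line of work separates shared from individual variation. It includes JIVE (Lock et al., 2013), personalized PCA (Shi and Al Kontar, 2022) and personalized tensor decompositions (Hu et al., 2023; Borsoi et al., 2024). Yang and Ma (2025) and Song, Yang and Ma (2026) obtain minimax results for the shared subspace of several matrices. Their bounds necessarily depend on the signal strength and on the misalignment of the individual subspaces. They therefore do not give a recovery guarantee that is uniform over the multilayer model.

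In this paper, we give such a guarantee for a polynomial-time estimator, for images of every order. For matrix images with $R^2\le\min(p,N/M)$, the bound is minimax optimal with no logarithmic loss, and it is smaller than the image-by-image bound by a factor of order $MR$. To our knowledge, no efficient estimator was previously known to attain this rate. We also prove a conditional computational lower bound, which shows that the threshold $N\asymp MR^2$ has the right order.

The main device is a clipped whitening iteration, a matrix-valued relative of the scatter estimators of Maronna (1976) and Tyler (1987). The use of such rescalings to find a subspace among outliers is due to Zhang (2016) and Hardt and Moitra (2013); see also Lerman and Zhang (2026). Our trace counting resembles the leverage reweighting argument of Cohen et al. (2015). The new difficulty is that every observation contains an arbitrary individual component, and a shared component may be below the noise level in every single image.

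Section 2 describes the model and the method, and Section 3 gives the algorithm. Section 4 states the theoretical results, and Section 5 discusses their limits. All proofs are in the supplementary materials at the end.

## 2 Methodology

### 2.1 Notation and Operations

An image is a tensor in $\mathbb R^{p_1\times\cdots\times p_D}$, where $D\ge2$ and every $p_d\ge2$. Put
$$
p=\max_dp_d,\qquad P=\prod_dp_d,\qquad\omega=p+\sqrt P .
$$
We write $\circ$ for the outer product and $\times_d$ for multiplication by a matrix along mode $d$. Subjects form mode $0$. The norms $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms, and a contraction is a matrix with $\|B\|\le1$.

All projectors are orthogonal, and $\Pi^\perp=I-\Pi$. The *leading rank-$j$ projector* of an array in a given mode projects onto the top $j$ left singular vectors of its matricization in that mode. It is the identity if the mode has dimension at most $j$. For a symmetric matrix $A$, the operations $A_+$, $\min(A,1)$ and $\max(A,1)$ act on the eigenvalues.

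### 2.2 Basic Framework and Background

We observe
$$
\mathcal X_i^{(m)}=\Theta_i^{(m)}+\mathcal E_i^{(m)},\qquad1\le i\le N,\quad1\le m\le M,
$$
where the noise entries have variance $\sigma^2$. The multilayer class $\mathcal M_R$, $R\ge1$, consists of all signals
$$
\Theta_i^{(m)}=\sum_{r=1}^Rw_{ir}\mathcal B_r^{(m)}+\mathcal S_i,\tag{2}
$$
where the $w_{ir}$ are real and the images $\mathcal B_r^{(m)}$ and $\mathcal S_i$ have rank at most one. This is the model of Tang, Bi and Qu (2019), without their orthogonality and boundedness constraints. We take $R$ and $\sigma$ as known. The method is described for $\sigma=1$; in general, divide the data by $\sigma$ and multiply the output by $\sigma$.

### 2.3 Clipped Whitening for a Single Modality

To motivate the method, let $M=1$, ignore the noise, and matricize the images along one mode. The columns of each image then lie in a shared $R$-dimensional space $U$ plus one individual direction.

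We seek a contraction $G$ with the following property. After each image is multiplied by $G$ and the eigenvalues of its Gram matrix are clipped at one, the clipped matrices sum to at most $aI$, where $a\approx N/R$. The trace of this sum is at most $aR$ on $GU$, and at most one per subject on its complement. The transformed images therefore have total effective rank $O(N)$ instead of $NR$.

The directions that $G$ shrinks form a population subspace. It need not be close to $U$, which is why identifiability is unnecessary. Algorithm 1 below carries this out in the presence of noise.

### 2.4 Reconstruction for Multimodality Data

Contrasts between modalities contain no individual layer. Let $\bar{\mathcal X}=M^{-1}\sum_m\mathcal X^{(m)}$, and define
$$
(\nabla_0\mathcal X)^{(m)}=\mathcal X^{(m)}-\bar{\mathcal X},\qquad(\nabla_s\mathcal X)^{(m)}=\mathcal X^{(m+s)}-\mathcal X^{(m)},\quad1\le s<M,
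$$
with modality indices taken modulo $M$. The estimator $\hat\Theta$ is built in three steps.

1. Let $\Pi_0$ be the leading rank-$R$ projector of $\nabla_0\mathcal X$ in the subject mode.
2. For each $s\ge1$ and each $m$, form $(\nabla_s\mathcal X)^{(m)}\times_0\Pi_0$. Multiply this array in every image mode by its leading rank-$2R$ projector, and call the result $\hat{\mathcal D}_s^{(m)}$.
3. For each $m$, apply Algorithm 1 to
$$
\mathcal Y^{(m)}=\sqrt M\Big(\bar{\mathcal X}-\frac1M\sum_{s=1}^{M-1}\hat{\mathcal D}_s^{(m)}\Big),\tag{3}
$$
and divide the output by $\sqrt M$ to obtain $\hat\Theta^{(m)}$.

When $M=1$, only the last step is used.

## 3 Computation

Set
$$
\epsilon=\tfrac1{12},\qquad a_0=1+\frac NR+\frac{\sqrt{NP}}\omega,\qquad\tau=C_*\omega,
$$
where $C_*$ is the constant in Theorem 1.

**Algorithm 1 (Clipped Whitening).** The input is $\mathcal Y_1,\dots,\mathcal Y_N$. Perform Steps 1–3 separately for each mode $d$.

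1. (*Initialization*) Let $Y_i$ be the mode-$d$ matricization of $\mathcal Y_i$. Set $a=a_0$ and
$$
\Gamma_i=\tau^{-1}\{Y_iY_i^T-(P/p_d)I\},\qquad A_i=(\Gamma_i+\epsilon I)_+ .
$$
2. (*Population subspace*)
   - (i) Set $\Sigma=I$.
   - (ii) With $G=\Sigma^{-1/2}$, compute
   $$
   H=\sum_i\{\min(GA_iG,1)-\epsilon G^2\},\qquad K=G^{-1}HG^{-1},\qquad\Sigma'=\max(K/a,1).
   $$
   - (iii) Unless $\Sigma/2\preceq\Sigma'\preceq2\Sigma$, replace $\Sigma$ by $\Sigma'$ and return to (ii).
   - (iv) Let $\hat U$ be spanned by the eigenvectors of $K$ with eigenvalue above $a$. If $\dim\hat U>256R$, double $a$ and return to (i). Otherwise let $\Pi_d$ project onto $\hat U$.
3. (*Individual subspaces*) Let $\Pi_{d,i}$ project onto the eigenvectors of $\Pi_d^\perp\Gamma_i\Pi_d^\perp$ with eigenvalue above $1$, keeping at most the top $R+1$.
4. (*Output*) Return $\mathcal Y_i\times_1(\Pi_1+\Pi_{1,i})\cdots\times_D(\Pi_D+\Pi_{D,i})$ for $1\le i\le N$.

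Step 2 is a concave–convex procedure in the sense of Yuille and Rangarajan (2003). Any point at which it stops is good enough for our theory, so no search over initial values is needed.

**Lemma 1.** *For every input and every mode $d$, Step 2(ii) is executed $O\big(Rp_d\{1+\log(1+\max_i\|A_i\|)\}\big)$ times.*

Thus $\hat\Theta$ requires a number of matrix products and eigendecompositions that is polynomial in $N$, $M$, $P$, $R$ and $\log(2+\|\mathcal X\|_F/\sigma)$. Running times refer to exact real arithmetic.

## 4 Theory

We first bound the recovery error of $\hat\Theta$. We then compare the bound with what any estimator can achieve, and finally with what any polynomial-time estimator can achieve. The upper bound needs one condition.

**(C1)** The noise entries are independent, with mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $\kappa\sigma$.

This covers Gaussian noise and the bounded noise assumed for (1). Below, $C$ and $c$ denote positive constants that depend only on $D$ and $\kappa$. Define
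$$
\Psi=(N+MR)(p+R^D)+\sqrt P\,\Big\{N+R\sqrt{M(N+MR)}\Big\}.
$$

**Theorem 1.** *Assume (C1). There is a constant $C_*=C_*(D,\kappa)$ such that, for every signal $\Theta$ and every $t>0$, with probability at least $1-Ce^{-t}$,*
$$
\|\hat\Theta-\Theta\|_F^2\le C\Big\{\inf_{\Theta'\in\mathcal M_R}\|\Theta-\Theta'\|_F^2+\sigma^2\big(\Psi+\sqrt P\,t\big)\Big\}.
$$
*In particular, for $\Theta\in\mathcal M_R$ the squared error is at most $C\sigma^2\Psi$, both in expectation and with probability at least $1-Ce^{-(N+MR)}$.*

The layers may be arbitrarily weak, arbitrarily strong or nearly collinear, and the model need only hold approximately. The next result is a lower bound that already holds on the constrained parameter space used for (1).

**Theorem 2.** *Let $R\le N$. Suppose that the noise entries are i.i.d. with a density $f$ such that $\sqrt f$ is absolutely continuous and $J=4\int\{(\sqrt f)'\}^2<\infty$. For every estimator $\tilde\Theta$ there is $\Theta\in\mathcal M_R$ with*
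$$
\mathbf P\Big\{\|\tilde\Theta-\Theta\|_F^2\ge\frac{(N+MR)p}{50J}\Big\}\ge1-e^{-(N+MR)p/60}.
$$
*One can take $\langle\mathcal B_r^{(m)},\mathcal S_i\rangle=0$ for all $r,m,i$, with all entries of $\Theta$ and of its factors bounded by $\max(1,J^{-1/2})$.*

**Remark 1.** Gaussian noise has $J=\sigma^{-2}$. The density $\cos^2(\pi x/2)$ on $[-1,1]$ has $J=\pi^2$ and gives bounded data. With $\lambda=|\mathcal I|^{-1/2}$, statement (1) would give a squared error $O(\sqrt{NM})$ with probability tending to one. For fixed $M$ and $N\to\infty$, this contradicts Theorem 2. The error per image is at least of order $\sigma^2p(1/M+R/N)$, so adding subjects alone cannot make it vanish.

As a benchmark, we record a corrected form of (1). It is a direct consequence of classical entropy bounds.

**Proposition 1.** *Assume (C1) and $\Theta\in\mathcal M_R$, and let $\mathrm{pen}\ge0$ be any penalty. Suppose that $\tilde\Theta\in\mathcal M_R$ has no larger value of $\|\mathcal X-\cdot\|_F^2+\mathrm{pen}(\cdot)$ than $\Theta$. Then, with probability at least $1-2e^{-t}$,*
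$$
\|\tilde\Theta-\Theta\|_F^2\le C\sigma^2\{(N+MR)p+NR+t\}+2\,\mathrm{pen}(\Theta).
$$

Under Gaussian noise the minimax rate is therefore $\sigma^2(N+MR)p$ whenever $R\le\min(N,p)$. Theorem 1 reaches this rate in polynomial time in the following cases.

**Corollary 1.** *Let the noise be Gaussian and let $P\le p^2$, which always holds for $D=2$. If $R^D\le p$ and $N\ge MR^2$, then*
$$
\sup_{\Theta\in\mathcal M_R}\mathbf E\|\hat\Theta-\Theta\|_F^2\asymp\inf_{\tilde\Theta}\sup_{\Theta\in\mathcal M_R}\mathbf E\|\tilde\Theta-\Theta\|_F^2\asymp\sigma^2(N+MR)p .
$$
*For fixed $R$, the same conclusion holds for all $M$ and all $N\ge R$, with constants that also depend on $R$.*

Indeed, $R\sqrt{M(N+MR)}$ is at most $N+MR$ when $N\ge MR^2$, and it is always at most $\sqrt R\,(N+MR)$.

Next we show that the terms of $\Psi$ involving $\sqrt P$ reflect a computational barrier. We use the following hypothesis.

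**(C2)** Fix any $\ell\ge2$ and $\eta>0$. Let $\mathcal N\in(\mathbb R^n)^{\otimes\ell}$ have i.i.d. $N(0,1)$ entries, and let $u_1,\dots,u_\ell$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. If $\beta^2=n^{\ell/2-\eta}$, then no randomized polynomial-time test distinguishes $\mathcal N$ from $\beta u_1\circ\cdots\circ u_\ell+\mathcal N$ with both error probabilities tending to zero.

This is the usual detection conjecture for tensor PCA (Richard and Montanari, 2014). It is unproved, but is supported by low-degree lower bounds; see Kunisky, Wein and Bandeira (2019), and Tang, Han and Zhang (2026) for the asymmetric form. Only Theorem 3 uses it.

**Theorem 3.** *Assume (C2), and let the noise be standard Gaussian. Let $N,M,R,p_1,\dots,p_D$ be fixed nonnegative integer powers of $n$, with $N\ge MR$ and $R^D\le\omega$. For no $\eta>0$ is there a randomized polynomial-time estimator $\tilde\Theta$ such that, for all large $n$,*
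$$
\sup_{\Theta\in\mathcal M_R}\mathbf E\|\tilde\Theta-\Theta\|_F^2\le n^{-\eta}\Psi .
$$

**Remark 2.** For square matrix images with $R^2\le p$ and $N\ge MR$, we have $\Psi\asymp p(N+R\sqrt{NM})$. Under (C2), the requirement $N\ge MR^2$ in Corollary 1 therefore cannot be relaxed by a polynomial factor. For cubic images with $D\ge3$, the individual layers alone force an error of $Np^{D/2-o(1)}$ on polynomial-time methods.

## 5 Discussion

The signal of a multilayer tensor model can be recovered efficiently without identifying its layers. It is enough to find a small population subspace outside which the average subject has bounded effective rank.

Several questions remain. We do not know whether the term $(N+MR)R^D$ is necessary when $R^D\gg\omega$, or whether $\Psi$ is the best polynomial-time rate when $R$ grows and $N<MR$. The estimator uses $R$ and $\sigma$, and its constants were chosen to simplify the proofs. We have not studied it numerically. Finally, our results concern signal recovery only. Prediction from individual factors would require further conditions.

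## Supplementary Materials

By scaling, we take $\sigma=1$ in the proofs of the upper bounds.

### A.1 Proof of Lemma 1

Let $\rho(x)=x$ on $[0,1]$ and $\rho(x)=1+\log x$ for $x>1$. This function is concave and continuously differentiable, and $x\rho'(x)=\min(x,1)$. For $0\prec\Omega\preceq I$, define
$$
\Phi(\Omega)=\sum_i\operatorname{tr}\rho(A_i^{1/2}\Omega A_i^{1/2})-\epsilon N\operatorname{tr}\Omega-a\log\det\Omega .
$$
The first two terms are concave in $\Omega$, and their gradient at $\Omega=\Sigma^{-1}$ is $K$.

Put $\Omega'=(\Sigma')^{-1}$ and $\Lambda=a\Sigma'-K$. Then $\Lambda\succeq0$ and $\Lambda\Omega'=\Lambda$, so
$$
\langle K,\Omega'-\Omega\rangle=a\{p_d-\operatorname{tr}(\Sigma'\Omega)\}-\langle\Lambda,I-\Omega\rangle\le a\{p_d-\operatorname{tr}(\Sigma'\Omega)\}.
$$
If $\lambda_j$ are the eigenvalues of $G\Sigma'G$, concavity gives
$$
\Phi(\Omega)-\Phi(\Omega')\ge a\sum_j(\lambda_j-1-\log\lambda_j).
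$$
When the test in Step 2(iii) fails, some $\lambda_j$ lies outside $[1/2,2]$, and the decrease is at least $a/6$.

Since $\Phi\ge-\epsilon Np_d$, the total decrease from $\Omega=I$ is at most $Np_d\{1+\log(1+\max_i\|A_i\|)\}$. If $a\ge N$, then $K\preceq aI$ at $\Sigma=I$, so Step 2 ends at once with $\hat U=\{0\}$. Summing the iteration counts over $a=a_0,2a_0,\dots$, with $a_0\ge N/R$, proves the lemma. ∎

### A.2 Two Concentration Bounds and Proof of Proposition 1

A *polynomial family of size $\nu$* is a nonrandom subset of the image of $\mathbb R^\nu$ under a polynomial map of degree at most $D+4$. In this subsection $\nu\ge1$, and $e$ has independent, centered, unit-variance entries with sub-Gaussian norm at most $C$.

**Lemma A1.** *Let $\mathcal F$ be a polynomial family of size $\nu$. With probability at least $1-2e^{-t}$, every $F\in\mathcal F$ satisfies $\langle F,e\rangle^2\le C(\nu+t)\|F\|_F^2$.*

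*Proof.* Sets defined by the sign of a polynomial of degree $g$ in $\nu$ parameters have VC dimension at most $2\nu\log_2(12g)$ (Anthony and Bartlett, 1999, Theorem 8.3). Hence the halfspaces $\{x:\langle F,x\rangle\ge0\}$, $F\in\mathcal F$, have VC dimension $v\le C\nu$. By Haussler (1995), a subfamily that is $u$-separated in $L_1$ of a probability measure has at most $\mathrm e(v+1)(2\mathrm e/u)^v$ members.

Under the standard Gaussian measure, the $L_1$ distance between two such halfspaces is the angle between their normals divided by $\pi$. The unit vectors $F/\|F\|_F$ therefore have covering numbers at most $(C/u)^{C\nu}$. Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6), applied to these vectors together with $0$, bounds the supremum of the absolute inner products by $C(\sqrt\nu+\sqrt t)$. ∎

**Lemma A2.** *Let $L(z)$ be linear maps indexed by the unit ball of a $\nu$-dimensional normed space. Suppose that $z\mapsto L(z)$ is $C$-Lipschitz in operator norm, $\|L(z)\|\le C$ and $\|L(z)\|_F^2\le v$. With probability at least $1-2e^{-t}$,*
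$$
\sup_z\big|\|L(z)e\|_F^2-\|L(z)\|_F^2\big|\le C\big\{\nu+t+\sqrt{v(\nu+t)}\big\}.
$$

*Proof.* Let $\gamma$ be Talagrand's $\gamma_2$ functional of the family in operator norm. Theorem 3.1 of Krahmer, Mendelson and Rauhut (2014) bounds the supremum, with this probability, by
$$
C\{\gamma(\gamma+\sqrt v)+\sqrt v+\sqrt t(\gamma+\sqrt v)+t\}.
$$
The covering numbers are at most $(1+C/u)^\nu$, so $\gamma\le C\sqrt\nu$. ∎

*Proof of Proposition 1.* The error $F=\tilde\Theta-\Theta$ lies in a polynomial family of size $NR+(N+MR)\sum_dp_d$. It satisfies $\|F\|_F^2\le2\langle F,\mathcal E\rangle+\mathrm{pen}(\Theta)$. Apply Lemma A1. ∎

### A.3 A Uniform Bound for the Gram Matrices

In A.3 and A.4, the input of Algorithm 1 is $\mathcal Y=\theta+e$, with $e$ as in A.2. The array $\theta$ may depend on $e$, but it lies in a polynomial family $\mathcal T$ of size $\nu_0$ and degree at most $D+2$. This generality is needed for (3).

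Fix a mode $d$ and put $q=P/p_d$. Let $\theta_i$ and $E_i$ be the $p_d\times q$ matricizations of the signal and noise of subject $i$, and let $\vartheta_i=\theta_i/\sqrt\tau$.

**Lemma A3.** *Let $C_*$ be large enough, and put $\xi=C(\nu_0+N\omega+\sqrt P\,t)/\tau$. With probability at least $1-Ce^{-t}$, the following holds for all $\theta\in\mathcal T$, all $p_d\times p_d$ contractions $B_1,\dots,B_N$ and all $0\preceq B\preceq I$:*
$$
\Big|\sum_i\operatorname{tr}(B_i\Gamma_iB_i^T)-\sum_i\|B_i\vartheta_i\|_F^2\Big|\le\frac12\sum_i\|B_i\vartheta_i\|_F^2+\epsilon(k+a_0r)+\xi,\tag{4}
$$
*where $r=\operatorname{rank}B$ and $k=\sum_i\operatorname{rank}(B_i^TB_i-B)$.*

*Proof.* Put $T_i=B_i^TB_i-B$, so that $\|T_i\|\le1$. Fix $r$ and the ranks $k_i$ of the $T_i$, and let $t'=t+r+2(N+k)$. There are at most $2^{N+k}$ rank profiles with sum $k$. Bounds that each fail with probability $Ce^{-t'}$ therefore hold for all $r$ and all profiles with probability at least $1-Ce^{-t}$.

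The difference on the left of (4), multiplied by $\tau$, equals
$$
2\sum_i\langle(B+T_i)\theta_i,E_i\rangle+\sum_i\langle B,E_iE_i^T-qI\rangle+\sum_i\langle T_i,E_iE_i^T-qI\rangle .
$$

For the first term, the arrays $((B+T_i)\theta_i)_i$ form a polynomial family of size $\nu_0+2p_d(r+k)$. Also $\|(B+T_i)\theta_i\|_F\le\|B_i\theta_i\|_F$. By Lemma A1, this term has absolute value at most
$$
\tfrac12\sum_i\|B_i\theta_i\|_F^2+C\{\nu_0+p(r+k)+t'\}.
$$

For the second term, write $B=Z^TZ$ with an $r\times p_d$ contraction $Z$. Apply Lemma A2 to $e\mapsto(ZE_i)_i$, with $\nu=rp_d$ and $v=Nqr$. Since $qr\le P$, the bound is
$$
C\{rp+r\sqrt{NP}+\sqrt P(N+t')\}.
$$

For the third term, the positive and negative parts of $T_i$ each have the form $Z_i^TZ_i$ with a $k_i\times p_d$ contraction $Z_i$. Lemma A2, with $\nu=kp_d$ and $v=kq$, gives the bound $C(k\omega+\sqrt P\,t')$.

Apart from $\frac12\sum_i\|B_i\theta_i\|_F^2$, the three bounds sum to at most $C_0\omega(k+a_0r)+C(\nu_0+N\omega+\sqrt P\,t)$, where $C_0$ depends only on $D$ and $\kappa$. Take $C_*=\max(12C_0,1)$. ∎

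### A.4 Analysis of Algorithm 1

**Proposition A1.** *With probability at least $1-Ce^{-t}$, for all $\theta\in\mathcal T$ and all $\theta'$ of the form (2) with $M=1$, the output $\hat\theta$ of Algorithm 1 on $\theta+e$ satisfies*
$$
\|\hat\theta-\theta\|_F^2\le C\big\{\|\theta-\theta'\|_F^2+\nu_0+(N+R)\omega+R\sqrt{NP}+NR^D+\sqrt P\,t\big\}.
$$

*Proof.* Work on the event of Lemma A3 for all modes. Fix a mode $d$ and write $\vartheta_i=L_i+S_i+\Delta_i$. Here the columns of every $L_i$ lie in a common space $U$ of dimension at most $R$, $\operatorname{rank}S_i\le1$, and
$$
\delta:=\sum_i\|\Delta_i\|_F^2=\|\theta-\theta'\|_F^2/\tau .
$$
Unless $B$ is specified, we use (4) with $B=0$.

*Step 1: the positive part.* Let $F_i=A_i-\Gamma_i-\epsilon I\succeq0$, and let $B_i$ project onto its range. Then $\operatorname{tr}F_i=-\operatorname{tr}(B_i\Gamma_iB_i)-\epsilon\operatorname{rank}B_i$. Hence (4) gives
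$$
\sum_i\operatorname{tr}F_i\le\xi.\tag{5}
$$

*Step 2: the stopping rule.* Consider any visit to Step 2(iv) of the algorithm, with the current $a$ and $G$. The matrix $G$ is a contraction, and $N\le a_0R\le aR$. We have $K\preceq a\Sigma'$, with equality on $\hat U$, while $\Sigma'$ is the identity on $\hat U^\perp$. Since $\Sigma/2\preceq\Sigma'\preceq2\Sigma$,
$$
H\preceq2aI,\qquad x^THx\ge\tfrac a2x^Tx\ \text{ for }x\in G^{-1}\hat U,\qquad\|\Pi_{\hat U}^\perp G^{-1}\|^2\le2,\tag{6}
$$
where $\Pi_{\hat U}$ projects onto $\hat U$.

Let $Q_i$ be the spectral projector of $GA_iG$ for the eigenvalues above $1$. For any projector $\Pi$, put
$$
k_i=\operatorname{rank}Q_i,\qquad k=\sum_ik_i,\qquad V_\Pi=\sum_i\|\Pi Q_i^\perp G\vartheta_i\|_F^2,\qquad V=V_I .
$$
Take $B_i=\Pi Q_i^\perp G$ and $B=G\Pi G$. Then $T_i=B_i^TB_i-B$ is a contraction of rank at most $2k_i$. Because $\min(GA_iG,1)=Q_i+Q_i^\perp GA_iGQ_i^\perp$,
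$$
\operatorname{tr}(\Pi H)=\sum_i\big\{\operatorname{tr}(\Pi Q_i)+\operatorname{tr}(B_i\Gamma_iB_i^T)+\epsilon\operatorname{tr}T_i+\operatorname{tr}(B_iF_iB_i^T)\big\}.
$$
By (4) and (5),
$$
\Big|\operatorname{tr}(\Pi H)-\sum_i\operatorname{tr}(\Pi Q_i)-V_\Pi\Big|\le\tfrac12V_\Pi+\epsilon(4k+a\operatorname{rank}\Pi)+2\xi.\tag{7}
$$

*Step 3: the number of clipped directions.* In Steps 3 and 4, let $\Pi$ project onto $GU$. From (6) and (7),
$$
\sum_i\operatorname{tr}(\Pi Q_i)+\tfrac12V_\Pi\le(2+\epsilon)aR+4\epsilon k+2\xi.\tag{8}
$$
Let $O_i$ project onto the orthogonal complement of $G(U+\operatorname{col}S_i)$, and let $O_i'$ project onto the range of $O_iQ_i$. Then $\operatorname{rank}O_i'\le k_i$ and $\operatorname{tr}(O_iQ_i)=\operatorname{tr}(O_i'Q_i)$. The projector $O_i^\perp-\Pi$ has rank at most one, and $Q_i\preceq GA_iG$. Therefore
$$
k_i\le\operatorname{tr}(\Pi Q_i)+1+\operatorname{tr}(O_i'GA_iGO_i').
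$$
Moreover $O_i'G\vartheta_i=O_i'G\Delta_i$. Using (4) with $B_i=O_i'G$, together with (5), we obtain
$$
k\le\sum_i\operatorname{tr}(\Pi Q_i)+N+\tfrac32\delta+2\epsilon k+2\xi .
$$
Combining this with (8), and using $6\epsilon=1/2$ and $N\le aR$, gives
$$
k+V_\Pi\le7aR+3\delta+8\xi.\tag{9}
$$

*Step 4: the unclipped signal.* Since $\Pi^\perp GL_i=0$,
$$
\Pi^\perp Q_i^\perp G\vartheta_i=\Pi^\perp(GS_i-Q_iG\vartheta_i)+\Pi^\perp G\Delta_i .
$$
Let $O_i''$ project onto the range of the first term on the right, which has rank at most $k_i+1$. With $B_i=O_i''Q_i^\perp G$, it follows that
$$
V\le V_\Pi+\sum_i\|B_i\vartheta_i\|_F^2+\delta .
$$
Now $\Gamma_i\preceq A_i$ and $Q_i^\perp GA_iGQ_i^\perp\preceq I$, so $\operatorname{tr}(B_i\Gamma_iB_i^T)\le k_i+1$. Thus (4) gives $\sum_i\|B_i\vartheta_i\|_F^2\le3(k+N)+2\xi$. Together with (9),
$$
k+V\le34(aR+\delta+\xi).\tag{10}
$$

*Step 5: the final value of $a$.* Apply (7) to the projector onto $G^{-1}\hat U$. By (6) and (10),
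$$
(\tfrac12-\epsilon)\,a\dim\hat U\le\tfrac43k+\tfrac32V+2\xi\le53(aR+\delta+\xi).
$$
Hence $\dim\hat U\le128\{R+(\delta+\xi)/a\}$, and $a$ is doubled only if $aR<\delta+\xi$. At the final visit to Step 2(iv), we therefore have $aR\le a_0R+2(\delta+\xi)$ and
$$
k+V\le C(a_0R+\delta+\xi).\tag{11}
$$

*Step 6: the individual subspaces.* If $k_i\le R+1$, let $\Pi_i^*$ project onto the range of $\Pi_d^\perp G^{-1}Q_i$. Otherwise let it project onto $\Pi_d^\perp(U+\operatorname{col}S_i)$. In both cases its rank is at most $\min(k_i,R+1)$. From $\vartheta_i=G^{-1}Q_iG\vartheta_i+G^{-1}Q_i^\perp G\vartheta_i$ and (6),
$$
\sum_i\|(\Pi_d^\perp-\Pi_i^*)\vartheta_i\|_F^2\le2V+\delta.\tag{12}
$$

The projector $\Pi_{d,i}$ maximizes $\operatorname{tr}(\Pi\Gamma_i)-\operatorname{rank}\Pi$ among projectors of rank at most $R+1$ with range in $\hat U^\perp$. Let $\bar\Pi_i$ project onto the sum of the ranges of $\Pi_{d,i}$ and $\Pi_i^*$, and put $\hat k_d=\sum_i\operatorname{rank}\Pi_{d,i}$. Then
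$$
\sum_i\operatorname{tr}\{(\bar\Pi_i-\Pi_{d,i})\Gamma_i\}+\hat k_d\le\sum_i\operatorname{tr}\{(\bar\Pi_i-\Pi_i^*)\Gamma_i\}+k .
$$
The projectors on the left have total rank at most $k$, and those on the right have total rank at most $\hat k_d$. Applying (4) to both sides gives
$$
\sum_i\|(\bar\Pi_i-\Pi_{d,i})\vartheta_i\|_F^2+\hat k_d\le3\sum_i\|(\bar\Pi_i-\Pi_i^*)\vartheta_i\|_F^2+3k+4\xi .
$$
Add $\sum_i\|(\Pi_d^\perp-\bar\Pi_i)\vartheta_i\|_F^2$ to both sides, use (11) and (12), and multiply by $\tau$. This yields
$$
\sum_i\|(I-\Pi_d-\Pi_{d,i})\theta_i\|_F^2+\tau\hat k_d\le C\tau(a_0R+\delta+\xi).\tag{13}
$$

*Step 7: the output.* Let $\mathcal P$ be the projector applied in Step 4 of the algorithm, so that
$$
\|\hat\theta-\theta\|_F^2=\|\mathcal P^\perp\theta\|_F^2+\|\mathcal Pe\|_F^2 .
$$
Commuting projectors satisfy $I-\prod_d\mathcal P_d\preceq\sum_d(I-\mathcal P_d)$. The first term is therefore bounded by the sum of (13) over the modes.

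For given ranks of the $\Pi_{d,i}$, the array $\mathcal Pe$ lies in a polynomial family of size $N(258R)^D+\sum_dp_d(256R+\hat k_d)$. Its parameters are one core tensor per subject, together with bases for the population and individual subspaces. Apply Lemma A1 with $t+2\sum_d(N+\hat k_d)$ in place of $t$, and take a union bound over the rank profiles. Since $\|\mathcal Pe\|_F^2=\langle\mathcal Pe,e\rangle$, with probability at least $1-Ce^{-t}$ we have
$$
\|\mathcal Pe\|_F^2\le C\Big(NR^D+Rp+p\sum_d\hat k_d+t\Big).
$$
Finally $p\le\tau$, so (13) also bounds $p\hat k_d$. Substituting $\tau a_0R=C_*\{(N+R)\omega+R\sqrt{NP}\}$ and the values of $\delta$ and $\xi$ completes the proof. ∎

### A.5 Proof of Theorem 1

We use an elementary comparison of two projectors.

**Lemma A4.** *Let $y=x+z$, and let $\hat\Pi,\Pi^*$ be projectors with $\|\hat\Pi y\|_F\ge\|\Pi^*y\|_F$. Let $\bar\Pi$ project onto the sum of their ranges. Suppose that, for one number $\mu$ and for both $B\in\{\bar\Pi-\hat\Pi,\bar\Pi-\Pi^*\}$,*
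$$
\langle Bx,z\rangle^2\le\zeta\|Bx\|_F^2,\qquad\big|\|Bz\|_F^2-\mu\big|\le\zeta .
$$
*Then $\|\hat\Pi^\perp x\|_F^2\le3\|\Pi^{*\perp}x\|_F^2+12\zeta$.*

*Proof.* For both choices of $B$, the quantity $\|By\|_F^2-\mu$ lies between $\frac12\|Bx\|_F^2-3\zeta$ and $\frac32\|Bx\|_F^2+3\zeta$. Since $\|(\bar\Pi-\hat\Pi)y\|_F\le\|(\bar\Pi-\Pi^*)y\|_F$, we get $\|(\bar\Pi-\hat\Pi)x\|_F^2\le3\|(\bar\Pi-\Pi^*)x\|_F^2+12\zeta$. Add $\|\bar\Pi^\perp x\|_F^2$ to both sides. ∎

Choose $\Theta'\in\mathcal M_R$ so that $\delta_0=\|\Theta-\Theta'\|_F^2$ is within $1$ of its infimum, and put $\zeta=C(\Psi+\sqrt P\,t)$. For $s\ge1$ we have $\|\nabla_s\|\le2$ and $\nabla_s=\nabla_s\nabla_0$. Bounds that depend on $s$ are taken at level $t'=t+\log M$, so that they hold for all $s$ together.

*The subject mode.* We claim that
$$
\|\Pi_0^\perp\nabla_0\Theta\|_F^2\le3\delta_0+12\zeta.\tag{14}
$$
This is trivial if $N\le R$. Otherwise apply Lemma A4 with $x=\nabla_0\Theta$, $z=\nabla_0\mathcal E$ and $\hat\Pi=\Pi_0$. For $\Pi^*$, take a rank-$R$ subject-mode projector whose range contains the loading vectors of $\Theta'$. Then $\Pi^{*\perp}\nabla_0\Theta'=0$.

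The two projectors $B$ have the same rank $j\le R$ in the subject mode. Each equals $Z^TZ$ for an $R\times N$ contraction $Z$. Lemma A1, with size $NR$, gives the first hypothesis of Lemma A4. Lemma A2, with $\nu=NR$ and $v=RMP$, gives the second with $\mu=j(M-1)P$, because
$$
\sqrt{RMP(NR+t)}\le R\sqrt{NMP}+\sqrt P(MR+t).
$$
This proves (14).

*The image modes.* Fix $s\ge1$ and $d$. Let $\hat\Pi$ apply to each block $m$ the mode-$d$ projector used in $\hat{\mathcal D}_s^{(m)}$. We claim that
$$
\|\hat\Pi^\perp\Pi_0\nabla_s\Theta\|_F^2\le12\delta_0+12\zeta.\tag{15}
$$
This is trivial if $p_d\le2R$. Otherwise apply Lemma A4 with $x=\Pi_0\nabla_s\Theta$ and $z=\Pi_0\nabla_s\mathcal E$. On block $m$, let $\Pi^*$ be a rank-$2R$ projector whose range contains the mode-$d$ factors of the population layers of $\Theta'$ in modalities $m$ and $m+s$. Then $\|\Pi^{*\perp}x\|_F^2\le4\delta_0$.

On block $m$, the two projectors $B$ have the same rank $j_m\le2R$. To handle the dependence of $\Pi_0$ on the noise, we include it among the parameters. Write $\Pi_0=Z_0^TZ_0$, and $B=Z_m^TZ_m$ on block $m$, with contractions of sizes $R\times N$ and $2R\times p_d$. This uses $\nu=NR+2MRp_d$ parameters.

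Since $\langle Bx,z\rangle=\langle\nabla_s^TBx,\mathcal E\rangle$, Lemma A1 gives the first hypothesis. Lemma A2, with $v=4MR^2P/p_d$, gives the second with $\mu=2(P/p_d)\operatorname{rank}(\Pi_0)\sum_mj_m$. Indeed, $R\le p_d$ implies
$$
\sqrt{v(\nu+t')}\le C\sqrt P\big(R\sqrt{NM}+MR^{3/2}+t'\big)\le C(\Psi+\sqrt P\,t).
$$
This proves (15).

*The contrasts.* Let $\mathcal F$ consist of the arrays whose $M$ blocks have the form
$$
\mathcal G_m\times_0W\times_1U_{m1}\cdots\times_DU_{mD},
$$
where $W\in\mathbb R^{N\times R}$ is common to all blocks, $U_{md}\in\mathbb R^{p_d\times2R}$, and the cores $\mathcal G_m$ are arbitrary. This is a polynomial family of degree $D+2$ and size
$$
\nu_0=NR+M\Big\{R(2R)^D+2R\sum_dp_d\Big\}\le C\Psi .
$$
Write $\hat{\mathcal D}_s=\mathcal P_s\nabla_s\mathcal X$, where $\mathcal P_s$ is the product of the $D+1$ commuting projectors above. The array $F=\mathcal P_s\nabla_s\mathcal E$ belongs to $\mathcal F$, and $\|F\|_F^2=\langle\nabla_s^TF,\mathcal E\rangle$. Lemma A1 gives $\|F\|_F^2\le C(\nu_0+t')$. Bounding $\|\mathcal P_s^\perp\nabla_s\Theta\|_F^2$ by (14) and (15), we obtain
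$$
\max_{1\le s<M}\|\hat{\mathcal D}_s-\nabla_s\Theta\|_F^2\le C(\delta_0+\zeta).\tag{16}
$$

*Conclusion.* Put $\Theta_\dagger^{(m)}=\bar\Theta-M^{-1}\sum_{s\ge1}\hat{\mathcal D}_s^{(m)}$. Since $\Theta^{(m)}=\bar\Theta-M^{-1}\sum_{s\ge1}(\nabla_s\Theta)^{(m)}$, (16) implies
$$
\|\Theta_\dagger-\Theta\|_F^2\le C(\delta_0+\zeta).\tag{17}
$$
The input (3) equals $\sqrt M\,\Theta_\dagger^{(m)}+\sqrt M\,\bar{\mathcal E}$. The entries of $\sqrt M\,\bar{\mathcal E}$ are independent and centered, with variance one and sub-Gaussian norm at most $C$.

All the $\hat{\mathcal D}_s^{(m)}$ share the projector $\Pi_0$. Every $\sqrt M\,\Theta_\dagger^{(m)}$ therefore lies in the same polynomial family of size $\nu_0$, namely
$$
\mathcal T=\Big\{\sqrt M\Big(\bar\Theta-M^{-1}\sum_lF^{(l)}\Big):F\in\mathcal F\Big\}.
$$
Proposition A1 thus applies to all $m$ on a single event, with $\theta'=\sqrt M\,\Theta'^{(m)}$. It gives
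$$
M\|\hat\Theta^{(m)}-\Theta_\dagger^{(m)}\|_F^2\le C\big\{M\|\Theta_\dagger^{(m)}-\Theta'^{(m)}\|_F^2+\zeta\big\}.
$$
Divide by $M$, sum over $m$ and use (17). This gives $\|\hat\Theta-\Theta\|_F^2\le C(\delta_0+\zeta)$, with total failure probability at most $Ce^{-t}$. The last assertions of the theorem follow by integrating in $t$ and by taking $t=N+MR$. ∎

### A.6 Proof of Theorem 2

We use Assouad's hypercube method. Relabel the modes so that $p_1=p$, and put $h=J^{-1/2}$. With $e_1,e_2$ denoting coordinate vectors, take $w_{ir}=1\{i=r\}$ and
$$
\mathcal S_i=u_i\circ e_1\circ e_1\circ\cdots\circ e_1,\qquad\mathcal B_r^{(m)}=v_{rm}\circ e_2\circ e_1\circ\cdots\circ e_1,
$$
where $u_i\in\{\pm h/\sqrt M\}^p$ and $v_{rm}\in\{\pm h\}^p$. These signals satisfy the stated constraints.

Give the $L=(N+MR)p$ signs independent uniform priors. They act on disjoint groups of entries, each of size $g\in\{1,M\}$, and the signal on each group has norm $h$.

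The $L_2$ distance between $\sqrt{f(\cdot-b)}$ and $\sqrt{f(\cdot+b)}$ is at most $|b|\sqrt J$. The two possible laws of a group therefore have Hellinger affinity at least $\{1-1/(2g)\}^g\ge1/2$. Let $\pi_j$ be the smaller of the two posterior probabilities of sign $j$. The $\pi_j$ are independent, and Le Cam's inequality gives $\mathbf E\pi_j\ge\frac14(\frac12)^2=\frac1{16}$.

Estimate each sign by the sign of the sum of $\tilde\Theta$ over its group, and let $Z$ count the errors. Each error adds at least $h^2$ to the squared loss. Given the data, the errors are independent and have probabilities at least $\pi_j$. Hence
$$
\mathbf P(Z\le L/50)\le e^{L/50}\,\mathbf Ee^{-Z}\le\exp\Big\{\frac L{50}-\frac{(1-e^{-1})L}{16}\Big\}\le e^{-L/60}.
$$
This probability is an average over the signs, so the bound holds for at least one choice of them. ∎

For fixed $M$ and $R$, these probabilities are summable in $N$. The contradiction in Remark 1 therefore occurs even along one fixed infinite sequence of subjects.

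### A.7 Proof of Theorem 3

Suppose that a polynomial-time estimator $\tilde\Theta$ has worst-case risk at most $n^{-2\eta}\Psi$, where we may assume $0<\eta\le1/4$. Under the hypotheses,
$$
\Psi\asymp\max\big(Np,\ N\sqrt P,\ R\sqrt{NMP}\big).
$$
Each term is a fixed power of $n$, and $P\ge n^2$. If the first term is the largest, Theorem 2 gives a contradiction. In the other two cases we construct a test that violates (C2).

Let $\mathcal Y$ be an instance of (C2). As in the usual Gaussian cloning argument, draw an independent standard Gaussian tensor $\mathcal N'$ and set $\mathcal Y_\pm=(\mathcal Y\pm\mathcal N')/\sqrt2$. These two tensors have independent standard Gaussian noise. Under the alternative they share a spike $x$ with $\|x\|_F^2=\beta^2/2$.

We shall compute a tensor $T$ from $\mathcal Y_+$ and fresh randomness, and reject when $\langle T,\mathcal Y_-\rangle>\|T\|_F\log n$. The type I error tends to zero. So does the type II error, provided that under the alternative
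$$
\langle T,x\rangle/\|T\|_F\ge cn^{1/8}\quad\text{with probability tending to one.}\tag{18}
$$
Merging modes of a rank-one tensor preserves rank one, so we may reshape $\mathcal Y$ as needed.

*Case 1: $N\sqrt P$ is the largest term.* Choose $\ell$ with $n^\ell=P$, so that $\beta^2=n^{-\eta}\sqrt P\ge n^{3/4}$. Simulate $N-1$ independent images from the law of $\mathcal Y_+$ under the alternative. Insert $\mathcal Y_+$ among them at a uniformly random position $i_0$, and call the resulting images $\mathcal V_1,\dots,\mathcal V_N$. With fresh standard Gaussian images $\mathcal N_i^{(m)}$, put
$$
\mathcal X_i^{(m)}=M^{-1/2}\mathcal V_i+\mathcal N_i^{(m)}-\bar{\mathcal N}_i .
$$
Under the alternative, these data follow (2) with individual layers only and standard Gaussian noise. The data and the signal are jointly independent of $i_0$. Hence $T=M^{-1/2}\sum_m\tilde\Theta_{i_0}^{(m)}$ satisfies
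$$
\mathbf E\|T-x\|_F^2\le n^{-2\eta}\Psi/N=o(\beta^2),
$$
which gives (18).

*Case 2: $R\sqrt{NMP}$ is the largest term.* Choose $\ell$ with $n^\ell=NMP$, so that $\beta^2=n^{-\eta}\sqrt{NMP}$. Write $x_1=x$, simulate independent copies $x_2,\dots,x_R$ of the spike, and put $\mathcal X=\mathcal Y_++\sum_{r\ge2}x_r$.

View $\mathcal X$ as an $N\times M\times p_1\times\cdots\times p_D$ array. Under the alternative, its signal $\Theta=\sum_rx_r$ belongs to $\mathcal M_R$. Let $F=\tilde\Theta-\Theta$ and $T=\tilde\Theta-\sum_{r\ge2}x_r=x+F$. We have $\mathbf E\|F\|_F^2=o(R\beta^2)$.

Since $R\le N$ and $R^2\le\omega\le2P$, we have $R\le\sqrt N(2P)^{1/4}$. The off-diagonal part of the Gram matrix of the normalized spikes has expected squared Frobenius norm at most $R^2/(NMP)\to0$. So the event $\mathcal A$ that the Gram matrix of $x_1,\dots,x_R$ has norm at most $\beta^2$ has probability tending to one.

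The spikes are exchangeable, and both $F$ and $\mathcal A$ are unchanged when they are permuted. Therefore
$$
\mathbf E\big[\langle F,x\rangle^21_{\mathcal A}\big]=\frac1R\,\mathbf E\Big[\sum_r\langle F,x_r\rangle^21_{\mathcal A}\Big]\le\frac{\beta^2}R\,\mathbf E\|F\|_F^2=o(\beta^4).
$$
With probability tending to one, we thus have $\langle T,x\rangle\ge\beta^2/4$ and $\|T\|_F\le2\sqrt R\,\beta$. Finally, $\beta^2/R\ge n^{-\eta}(P/2)^{1/4}\ge n^{1/4}/2$, which gives (18). ∎

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Borsoi, R. A., Usevich, K., Brie, D. and Adali, T. (2024). Personalized coupled tensor decomposition for multimodal data fusion: uniqueness and algorithms. arXiv:2412.01102.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

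Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *Conference on Learning Theory*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Hu, J., Shi, N., Al Kontar, R. and Yan, H. (2023). Personalized Tucker decomposition: modeling commonality and peculiarity on tensor data. arXiv:2309.03439.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67, 1877–1904.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lee, C. and Wang, M. (2023). Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043.

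Lerman, G. and Zhang, T. (2026). The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 7, 523–542.

Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4, 51–67.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems*, 27.

Shi, N. and Al Kontar, R. (2022). Personalized PCA: decoupling shared and unique features. arXiv:2207.08041.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Tang, R., Han, Y. and Zhang, A. R. (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

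Tang, X., Bi, X. and Qu, A. (2019). Individualized multilayer tensor learning with an application in imaging analysis. arXiv:1903.08871.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 234–251.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

Yuille, A. L. and Rangarajan, A. (2003). The concave-convex procedure. *Neural Computation*, 15, 915–936.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Transactions on Information Theory*, 64, 7311–7338.

Zhang, T. (2016). Robust subspace recovery by Tyler's M-estimator. *Information and Inference*, 5, 1–21.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
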